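# A Short Convergence Proof for Consensus-based Dual Decomposition in Joint Transmission Design With Unlimited Fronthaul

Claude

*Autonomous unpublished manuscript*

**Abstract**—Servetnyk and Fung analyze a consensus-based dual decomposition algorithm for joint transmission design. Their main result, a two-sided bound on the primal objective, rests on six lemmas and on the theory of ε-subgradient methods. A short, self-contained proof is given here for convex problems with compact local sets, an optimal multiplier, and a fixed symmetric consensus matrix with a spectral gap. The squared distance lost in each consensus step absorbs the disagreement error of the same iteration, so the network obeys the basic inequality of the centralized subgradient method. For nonincreasing step sizes that are square summable but not summable, the multipliers converge to an optimal one, even with one consensus round per iteration. For the algorithm's harmonic step size, the objective error and constraint violation of the running primal average tend to zero. The published bound on the unaveraged iterate contains two unspecified constants. It is proved, under its original consensus condition, whenever they meet an explicit threshold, and an example shows that the threshold cannot be lowered by any fixed factor.

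**Index Terms**—Consensus, coupling constraint, dual decomposition, joint transmission, primal recovery.

## I. INTRODUCTION

In cooperative transmission, several transmission points (TPs) share a budget on the interference that they may cause. Servetnyk and Fung [1] let each TP keep its own prices for this budget, optimize its precoders at those prices, and average the prices with its neighbors. Unused budget is redistributed as the iterations proceed. Their analysis concerns the case of unlimited fronthaul. It treats agreement of the prices [1, Thm. 2], dual optimality [1, Thm. 3] and, as the final result, the primal objective [1, Thm. 4].

That analysis follows Simonetto and Jamali-Rad [2] and Johansson *et al.* [3]. Many consensus rounds are used to keep the disagreement small, and an auxiliary sequence is then identified as an ε-subgradient iteration. The closest earlier work is by Falsone *et al.* [4], who proved dual convergence and primal recovery for the same price update with fixed budgets. They also allow time-varying networks, which are not treated here. Their proof imports dual convergence from [5] and a bound on accumulated disagreement from [6]. Olshevsky [7] obtained a centralized-type inequality for the same update, viewed as a subgradient method. It holds after a transient, under additional step size conditions, and relies on a separate disagreement lemma. Table I summarizes these arguments.

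**Table I. Treatment of the disagreement error.**

| Work | Method | Further ingredients |
|---|---|---|
| [1], [2] | Bounded using many consensus rounds | Auxiliary sequence, ε-subgradient theory |
| [4] | Bounded in sum over all iterations | Results from [5] and [6] |
| [7] | Bounded by a multiple of the step size | Gradient mapping, transient period |
| This work | Cancelled within one iteration | Pythagoras' theorem, completing a square |

The earlier proofs estimate the disagreement and insert the estimate into an optimality inequality. That step can be removed. Averaging reduces the squared distance to any common price by a multiple of the squared disagreement, a gain that is discarded in, for example, [4, eq. (25)]. The error caused by disagreement is only linear in it. Keeping the gain and completing a square eliminates both terms.

The ingredients are known. The decrease of a quadratic function under averaging is basic in consensus theory [8], and mixing is interpreted as a quadratic penalty in [9]. The passage from a subgradient inequality to dual convergence and primal averages follows the centralized arguments in [10]–[12]. It is also known that unaveraged primal iterates need not converge [4], [11]. The contributions of this work are the following:

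- One inequality (Lemma 1), valid at every iteration, replaces the ε-subgradient machinery and the accumulated error estimates. No convergence theorem is quoted.
- For the step sizes of [1], the multipliers are shown to converge exactly. Their boundedness is proved rather than assumed, and one consensus round suffices.
- The bound of [1, Thm. 4] is recovered when its free constants satisfy $\tau\Lambda+\zeta\ge G\Lambda$. It is false for arbitrary smaller constants. Bounds free of these constants are proved for the running average.

Section II states the problem and Section III the algorithm. Section IV contains the results, and Section V concludes. All proofs are in the appendices.

*Notations:* $|\cdot|$ is the Euclidean norm on $\mathbb R^m$, and $[\cdot]_+$ is the projection onto the nonnegative orthant. Vector inequalities are componentwise. A *stack* $u=(u^1,\dots,u^Q)$ consists of one vector of $\mathbb R^m$ per TP. For stacks, $\langle u,v\rangle=\sum_q u^q\cdot v^q$ and $\|u\|^2=\langle u,u\rangle$. Inside $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, a vector $y\in\mathbb R^m$ stands for the constant stack $(y,\dots,y)$.

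## II. SYSTEM MODEL AND PROBLEM FORMULATION

TP $q\in\{1,\dots,Q\}$ chooses $x^q\in\mathcal C^q$, earns $f^q(x^q)$, and uses $A^q(x^q)\in\mathbb R^m$ of a common budget $b$. With $\mathcal C=\prod_q\mathcal C^q$, the problem is

$$f^\star=\max_{x\in\mathcal C}\ f(x)\triangleq\sum_q f^q(x^q)\quad\text{s.t.}\quad g(x)\triangleq b-\sum_q A^q(x^q)\ge0.\tag{1}$$

Its Lagrangian and dual function are

$$\mathcal L(x,y)=f(x)+y\cdot g(x),\qquad d(y)=\max_{x\in\mathcal C}\mathcal L(x,y).\tag{2}$$

In the design problem [1, eq. (3)], $x^q$ is a tuple of matrices $X_i^q\succeq0$, one per user, with $\sum_i\operatorname{tr}X_i^q\le P^q$. Given channels $H_i^q$ and a penalty $\alpha\ge0$,

$$f^q=\sum_i\Big(\operatorname{tr}(H_i^qX_i^qH_i^{qH})-\alpha\sum_{k,l}\big|[X_i^q]_{kl}\big|\Big),\qquad A^q_{ij}=\operatorname{tr}(H_j^qX_i^qH_j^{qH})\quad(i\ne j).$$

Every entry of $b$ equals the leakage threshold $I_{th}>0$.

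## III. DISTRIBUTED CONSENSUS BASED ALGORITHM

At iteration $n$, TP $q$ holds a multiplier $\lambda_n^q\ge0$ and a budget share $b_n^q$, initially $b/Q$. Its slack function is $g_n^q=b_n^q-A^q$. Fix a consensus matrix $W$, a number of rounds $\varphi\ge1$, and positive nonincreasing step sizes $c_n$. Algorithm 1 of [1], which takes $c_n=\gamma/(n+1)$, performs

$$\ell_n^q=\sum_r[W^\varphi]_{qr}\lambda_n^r,\tag{3a}$$

$$x_n^q\in\arg\max_{z\in\mathcal C^q}\ f^q(z)+\ell_n^q\cdot g_n^q(z),\qquad s_n^q=g_n^q(x_n^q),\tag{3b}$$

$$\lambda_{n+1}^q=[\ell_n^q-c_ns_n^q]_+,\tag{3c}$$

$$b_{n+1}^q=A^q(x_n^q)+\sum_r[W]_{qr}s_n^r.\tag{3d}$$

Iteration $0$ serves only as initialization, and the results concern $n\ge1$.

The notation of [1] is not fully consistent, and it is read as follows.

- The function $g_n^q$ is threshold minus leakage. This is the sign for which [1, eqs. (9), (12)] penalize interference.
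- Leakage and slack in (3d) belong to the same iterate, as in [1, App. A].
- The $n$th primal iterate is the maximizer at $\ell_n$, as in [1, eq. (45)].
- The constants $G$ and $\Lambda$ below bound vector norms, as in [1, Apps. B–E].

## IV. ALGORITHM CONVERGENCE

### A. Assumptions and Theorems

Assumptions 1–3 hold throughout. Assumption 4 is used only where it is named.

**Assumption 1.** *Each $\mathcal C^q$ is compact and convex, $f^q$ is continuous and concave, and the components of $A^q$ are continuous and convex. Problem (1) is feasible and has an optimal multiplier, that is, some $y^\star\ge0$ with $d(y^\star)=f^\star$.*

By Slater's theorem [13, Sec. 5.2.3], such a multiplier exists if some $x\in\mathcal C$ has $g(x)>0$. In the design problem, $x=0$ is such a point. The function $d$ is finite and convex on $\mathbb R^m$, hence continuous. Evaluating (2) at a solution of (1) gives $d(y)\ge f^\star$ for all $y\ge0$.

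**Assumption 2.** *$W=W^T$, $W\mathbf 1=\mathbf 1$, and the spectral radius of $W-\mathbf 1\mathbf 1^T/Q$ is at most $\nu\in(0,1)$.*

**Assumption 3.** *For all $n$, $\sum_qb_n^q=b$. There is $G>0$ such that $|g_n^q|\le G$ on $\mathcal C^q$ for all $n$ and $q$.*

Nothing else about the shares is used, and rule (3d) satisfies this assumption automatically. Indeed, summing (3d) over $q$ shows that the total is conserved. Moreover, $b_{n+1}=Wb_n+(I-W)a_n$, where the stack $a_n=(A^q(x_n^q))_q$ is bounded. Hence $\|b_{n+1}-b/Q\|\le\nu\|b_n-b/Q\|+2\|a_n\|$, and the shares stay bounded.

**Assumption 4.** *$\sum_nc_n=\infty$ and $\sum_nc_n^2<\infty$.*

Define

$$\rho=\nu^\varphi,\qquad \Gamma=\sqrt Q\,G,\qquad \bar\lambda_n=\frac1Q\sum_q\lambda_n^q,\qquad D_n=\|\lambda_n-\bar\lambda_n\|,\qquad E_n=\|\ell_n-\bar\lambda_n\|.$$

By Assumption 2, $\bar\lambda_n$ is also the mean of the $\ell_n^q$.

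**Theorem 1.** *Dual variable convergence*

*For every $n$, $E_{n+1}\le\rho(E_n+\Gamma c_n)$, and therefore*

$$E_n\le\rho^{n-1}E_1+\Gamma\sum_{k=1}^{n-1}\rho^kc_{n-k}.\tag{4}$$

*If $c_n\to0$, then $E_n\to0$ and $D_n\to0$.*

**Theorem 2.** *Dual objective optimality*

*Under Assumption 4, all $\lambda_n^q$ and $\ell_n^q$ converge to one optimal multiplier. In particular, $d(\lambda_n^q)\to f^\star$.*

**Theorem 3.** *Primal objective convergence*

*Let $\Lambda>0$ bound all $|\lambda_t^q|$ and the norm of one optimal multiplier $y^\star$. Put $\bar x_n=\frac1n\sum_{t=1}^nx_t$ and $\bar c_n=\frac1n\sum_{t=1}^nc_t$.*

*(a) For every $n$, the running average satisfies*

$$f(\bar x_n)\ge f^\star-\frac{Q\Lambda^2}{2nc_n}-\frac{QG^2\,\bar c_n}{2(1-\rho^2)}.$$

*(b) For every $n$, it also satisfies*

$$f(\bar x_n)\le f^\star+\frac{Q\Lambda^2}{nc_n},\qquad \big|[-g(\bar x_n)]_+\big|\le\frac{Q\Lambda}{nc_n}.$$

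*(c) For every $n$, the unaveraged iterate satisfies*

$$f^\star-QG\Lambda-\Gamma E_n\le f(x_n)\le f^\star+QG\Lambda.$$

*(d) Under Assumption 4, both $|f(\bar x_n)-f^\star|$ and $|[-g(\bar x_n)]_+|$ are $o(1/(nc_n))$. In particular, they tend to zero when $c_n=\gamma/(n+1)$.*

Under Assumption 4, a finite $\Lambda$ exists by Theorem 2, and any bound on the iterates also bounds their limit $y^\star$.

### B. Relation to the Bounds in [1]

Let $\beta>0$ bound all $|\ell_1^q-\ell_1^r|$, and let $\delta\ge0$. The requirement $\varphi\ge\bar\varphi+\delta$ of [1], imposed at each iteration, reads

$$\rho\le\frac{p_n}{4Q},\qquad p_n\triangleq\frac{\nu^\delta\beta}{\beta+c_nG}.\tag{5}$$

The assertion of [1, Thm. 4] is

$$-\frac{Q\Lambda^2}{2nc_n}-e(c_n)\ \le\ f(x_n)-f^\star\ \le\ \frac{5Q\Lambda^2}{2nc_n}+e(c_n),\tag{6}$$

where

$$e(c)=\frac{cQ(G+\tau)^2}{2}+Q\tau\Lambda+Q\big(\beta(4G+2\tau)+\zeta\big).$$

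No values are assigned to $\tau$ and $\zeta$ in that statement. They are chosen sufficiently large during its proof.

**Corollary 1.** *Suppose that Assumption 4 and (5) hold. Let $\Lambda$ be as in Theorem 3, and let $\tau,\zeta\ge0$.*

*(i) If $\tau\Lambda+\zeta\ge G\Lambda$, for instance if $\tau\ge G$, then (6) holds for every $n$.*

*(ii) For any $\tau,\zeta\ge0$, (6) holds with $\bar x_n$ in place of $x_n$ for all large $n$. It holds for $\bar x_n$ at every $n$ if $e(c_n)$ on the left is replaced by $e(\bar c_n)$.*

*(iii) If $c_t\le4c_{t+1}$ for all $t$, as is true for $c_t=\gamma/(t+1)$, then*

$$|\ell_n^q-\bar\lambda_n|\le p_n^{\,n-1}\beta+p_nc_nG\,\frac{1-p_n^{\,n-1}}{1-p_n}.\tag{7}$$

Part (i) is [1, Thm. 4] with its constants made explicit. The bound (7) is half of that in [1, Thm. 2] when the undefined factor $\sigma$ there is set to $\nu^{-\delta}$. For step sizes with more abrupt drops, only (4) is claimed. Theorem 2 gives [1, Thm. 3] with its error term $Q\zeta$ equal to zero.

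The qualifications in (i) and (ii) cannot be dropped.

**Proposition 1.** *There are instances of the design problem, and runs of (3) satisfying the hypotheses of Corollary 1, with the following properties.*

*(i) Given $\theta\in(0,1)$, the run can be chosen so that the left inequality in (6) fails infinitely often whenever $\tau\Lambda+\zeta\le\theta G\Lambda$.*

*(ii) In another run, the left inequality in (6), with $\bar x_n$ in place of $x_n$, fails at some $n$ for all sufficiently small $\tau,\zeta\ge0$.*

## V. CONCLUSION

For a fixed symmetric consensus matrix, the iteration (3) satisfies the centralized subgradient inequality with $G^2$ replaced by $G^2/(1-\rho^2)$. Dual convergence and the bounds on the primal average follow by summation. The adaptive budget rule enters only through conservation and boundedness of the shares. The nonconvex limited-fronthaul extension in [1] is not covered.

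## APPENDIX A
## BASIC RELATION FOR THE PROOFS

**Lemma 1.** *Let $V_n(y)=\|\lambda_n-y\|^2$ and $K=\Gamma^2/(1-\rho^2)$. For every $n$ and every $y\in\mathbb R^m$ with $y\ge0$,*

$$2c_n\big[d(\bar\lambda_n)-\mathcal L(x_n,y)\big]\le V_n(y)-V_{n+1}(y)+Kc_n^2.\tag{8}$$

*Proof.* Each of the steps (3a)–(3c) is used once.

*Consensus.* The matrix $W^\varphi$ fixes constant stacks. It preserves their orthogonal complement, the stacks of mean zero, and has norm at most $\rho$ there. So $E_n\le\rho D_n$, and by Pythagoras' theorem

$$\|\ell_n-y\|^2=V_n(y)-D_n^2+E_n^2\le V_n(y)-(1-\rho^2)D_n^2.\tag{9}$$

*Maximization.* Let $z\in\mathcal C$ attain $d(\bar\lambda_n)$, and let $h=(g_n^q(z^q))_q$. By Assumption 3, $\sum_qh^q=g(z)$, $\sum_qs_n^q=g(x_n)$, and $\|h\|,\|s_n\|\le\Gamma$. Hence, by (3b),

$$\begin{aligned}d(\bar\lambda_n)&=f(z)+\langle\ell_n,h\rangle+\langle\bar\lambda_n-\ell_n,h\rangle\\&\le f(x_n)+\langle\ell_n,s_n\rangle+\Gamma E_n\\&=\mathcal L(x_n,y)+\langle\ell_n-y,s_n\rangle+\Gamma E_n.\end{aligned}\tag{10}$$

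*Projection.* Taking positive parts does not increase the distance to $y\ge0$, so

$$V_{n+1}(y)\le\|\ell_n-y\|^2-2c_n\langle\ell_n-y,s_n\rangle+c_n^2\Gamma^2.\tag{11}$$

Add (9), (11) and $2c_n$ times (10), and use $E_n\le\rho D_n$. The left side of (8) is then at most

$$V_n(y)-V_{n+1}(y)+c_n^2\Gamma^2+\big[2c_n\Gamma\rho D_n-(1-\rho^2)D_n^2\big].$$

Whatever the value of $D_n$, the bracket is at most $c_n^2\Gamma^2\rho^2/(1-\rho^2)$. This gives (8). ∎

## APPENDIX B
## PROOF OF THEOREM 1

The constant stack nearest to $\lambda_{n+1}$ is its mean. Since $\bar\lambda_n\ge0$,

$$D_{n+1}\le\|\lambda_{n+1}-\bar\lambda_n\|\le\|\ell_n-c_ns_n-\bar\lambda_n\|\le E_n+\Gamma c_n.\tag{12}$$

Together with $E_{n+1}\le\rho D_{n+1}$, this gives the recursion and hence (4). In particular, $E_n$ is bounded. If $c_n\to0$, then $\limsup E_n\le\rho\limsup E_n$, so $E_n\to0$. Then $D_n\to0$ by (12). ∎

## APPENDIX C
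## PROOF OF THEOREM 2

For any optimal multiplier $y^\star$, put $U_n=V_n(y^\star)+K\sum_{t\ge n}c_t^2$. Since $\mathcal L(x_n,y^\star)\le f^\star\le d(\bar\lambda_n)$, (8) gives

$$0\le2c_n\big[d(\bar\lambda_n)-f^\star\big]\le U_n-U_{n+1}.$$

Thus $U_n$ is nonincreasing, $\lambda_n$ is bounded, and $\sum_nc_n[d(\bar\lambda_n)-f^\star]<\infty$. As $\sum_nc_n=\infty$, it follows that $\liminf d(\bar\lambda_n)=f^\star$. By continuity of $d$, a subsequence of $\bar\lambda_n$ converges to an optimal multiplier.

Now take that multiplier as $y^\star$. Because $D_n\to0$, $U_n$ tends to zero along the subsequence, and so along the whole sequence by monotonicity. Hence $\lambda_n^q\to y^\star$, and $\ell_n^q\to y^\star$ by (9). ∎

## APPENDIX D
## PROOF OF THEOREM 3

Put $w_1=1/c_1$, and $w_t=1/c_t-1/c_{t-1}\ge0$ for $t\ge2$. For any scalar or vector sequence $u$, summation by parts gives

$$\sum_{t=1}^n\frac{u_t-u_{t+1}}{c_t}=\frac{M_nu-u_{n+1}}{c_n},\qquad M_nu\triangleq c_n\sum_{t=1}^nw_tu_t.\tag{13}$$

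Here $M_nu$ is a convex combination of $u_1,\dots,u_n$.

(a) Take $y=0$ in (8), and write $v_t=V_t(0)\in[0,Q\Lambda^2]$. Use $d(\bar\lambda_t)\ge f^\star$, divide by $2c_t$, and average over $t\le n$. By concavity of $f$ and (13),

$$f^\star-f(\bar x_n)\le\frac{M_nv-v_{n+1}}{2nc_n}+\frac{K\bar c_n}{2}.\tag{14}$$

The first numerator is at most $Q\Lambda^2$, which proves (a).

(b) By (3c), $\lambda_{t+1}^q\ge\ell_t^q-c_ts_t^q$. Summing over $q$ gives $-g(x_t)\le Q(\bar\lambda_{t+1}-\bar\lambda_t)/c_t$. By concavity of $g$ and (13),

$$-g(\bar x_n)\le\frac{Q(\bar\lambda_{n+1}-M_n\bar\lambda)}{nc_n}\le\frac{Q\bar\lambda_{n+1}}{nc_n}.\tag{15}$$

This bounds the violation. The objective bound follows because $\mathcal L(x,y^\star)\le f^\star$ implies

$$f(x)-f^\star\le\Lambda\,\big|[-g(x)]_+\big|\qquad\text{for all }x\in\mathcal C.\tag{16}$$

(c) The upper bound follows from (16) and $|g(x_n)|\le QG$. For the lower bound, (10) gives $f^\star\le f(x_n)+\Gamma\|\ell_n\|+\Gamma E_n$, and (9) gives $\|\ell_n\|\le\|\lambda_n\|\le\sqrt Q\,\Lambda$.

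(d) Since $c_n\to0$, the weight of each fixed index in $M_n$ tends to zero. Hence $M_nu-u_{n+1}\to0$ for every convergent sequence $u$, which is Kronecker's lemma. By Theorem 2, this applies to $v$ and to $\bar\lambda$. Also, for fixed $T$ and $n>T$,

$$nc_n\bar c_n\le c_n\sum_{t=1}^Tc_t+\sum_{t>T}c_t^2,$$

so $nc_n\bar c_n\to0$. Multiplying (14) and the first inequality of (15) by $nc_n$, and using (16), proves (d). ∎

*Remark.* Summing without dividing by $c_t$ treats the weighted average $\tilde x_n=\sum_{t=1}^nc_tx_t/S_n$ of [4], where $S_n=\sum_{t=1}^nc_t$. It gives

$$f^\star-f(\tilde x_n)\le\frac{v_1+K\sum_{t=1}^nc_t^2}{2S_n},\qquad -g(\tilde x_n)\le\frac{Q\bar\lambda_{n+1}}{S_n}.$$

Under Assumption 4, every limit point of $\tilde x_n$ therefore solves (1).

## APPENDIX E
## PROOF OF COROLLARY 1

Averaging over $r$ gives $|\ell_1^q-\bar\lambda_1|\le\beta$, so $E_1\le\sqrt Q\beta$. By (5), $\rho\le1/4$ and $\rho(\beta+c_nG)\le\beta$.

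(i) The recursion of Theorem 1 gives $E_n\le\sqrt Q\beta$ by induction. Theorem 3(c) then yields

$$|f(x_n)-f^\star|\le QG\Lambda+QG\beta\le e(c_n).$$

(ii) The claim for large $n$ follows from Theorem 3(d). The claim for every $n$ follows from Theorem 3(a) and (b), because $\rho\bar c_nG\le\beta$ and so

$$\frac{K\bar c_n}{2}=\frac{QG^2\bar c_n}{2}+QG\,(\rho\bar c_nG)\,\frac{\rho}{2(1-\rho^2)}\le\frac{QG^2\bar c_n}{2}+QG\beta\le e(\bar c_n).$$

(iii) The case $n=1$ was noted above. For $1\le k<n$, one has $\sqrt Q\rho^k\le(p_n/4)^k$ and $c_{n-k}\le4^kc_n$. Substituting into (4) gives $E_n\le p_n^{\,n-1}\beta+c_nG\sum_{k=1}^{n-1}p_n^k$ for $n\ge2$, which implies (7). ∎

## APPENDIX F
## PROOF OF PROPOSITION 1

Take two users, single antennas, all channels equal to $1$, $\alpha=0$, $P^q=1$, and $I_{th}=Qa$ with $0<a<1/2$. Each $\mathcal C^q$ is the triangle with vertices $(0,0)$, $(1,0)$, $(0,1)$. The function $f^q$ is the sum of the coordinates, and $A^q$ is the identity. Thus $f^\star=2Qa$, and $y^\star=(1,1)$ is an optimal multiplier.

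Start with $\lambda_0=0$, and let all TPs select a maximizing vertex by the same rule. All TPs then have identical iterates, and every share remains $(a,a)$. One may take $G=\sqrt{a^2+(1-a)^2}$ and any $\beta>0$. The run does not depend on $\varphi$, so (5) can be met for any $\beta$ and $\delta$. A coordinate of $\lambda_n^q$ increases only if it is at most $1$, and it then increases by at most $c_n$.

(i) Let $c_n=\varepsilon(n+1)^{-2/3}$. Every coordinate stays at most $1+\varepsilon$, so $\Lambda=\sqrt2(1+\varepsilon)$ is admissible. Whenever $x_n\ne0$, the sum of the coordinates of $\lambda_n^q$ increases by at least $(1-2a)c_n$. Since $\sum_nc_n=\infty$, it follows that $x_n=0$ infinitely often. At those iterations, $f(x_n)-f^\star=-2Qa$.

Suppose that $\tau\Lambda+\zeta\le\theta G\Lambda$, so that $\tau\le G$. Since $c_n\to0$ and $nc_n\to\infty$, the left inequality in (6) can hold for all large $n$ only if

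$$2a\le\theta G\Lambda+6G\beta.$$

As $a\to1/2$ and $\varepsilon,\beta\to0$, the left side tends to $1$ and the right side to $\theta<1$. Suitable $a$, $\varepsilon$ and $\beta$ therefore violate this inequality.

(ii) Let $a=2/5$, and let $N$ be a multiple of $3$. Take $c_t=10$ for $t<N$ and $c_t=\sqrt N/t$ for $t\ge N$. Choose $x_0^q=(1,0)$. For $1\le t\le N$, the multipliers cycle through $(6,0)$, $(2,6)$, $(0,2)$, with maximizers $(0,1)$, $(0,0)$, $(1,0)$. Afterwards their coordinates stay at most $2$, so $\Lambda=7$ is admissible. Hence

$$f(\bar x_N)-f^\star=\frac{2Q}{3}-\frac{4Q}{5}=-\frac{2Q}{15}.$$

At $n=N$ and $\tau=\zeta=0$, the left side of (6) equals $-Q(49+G^2)/(2\sqrt N)-4QG\beta$. This exceeds $-2Q/15$ for large $N$ and small $\beta$. By continuity, it still does so for small $\tau$ and $\zeta$. ∎

*Remark.* The proof in [1] requires only $\tau\ge\beta^{(n)}/c_n$ and $\zeta\ge2\tau\Lambda$, with $\beta^{(n)}$ defined in [1, eq. (31)]. These conditions do not exclude the runs above, because $\sup_n\beta^{(n)}/c_n\to0$ as $\delta\to\infty$. In the same runs, both constraints are active at the optimum, yet each total slack always equals $Qa$ or $Q(a-1)$. The vanishing of unaveraged slack asserted in [1, Thm. 1] therefore fails for them. That assertion is not used here.
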